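\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\II}{\mathbb I}
\newcommand{\R}{\mathcal R}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\vv}{\mathbf v}
\newcommand{\dub}{\mathbf R}
\newcommand{\Lk}[1]{L_k^{(#1)}}
\newcommand{\PO}{P_{\mathrm O,k}^{(A,B)}}
\newcommand{\PM}{P_{\mathrm M,k}^{(A,B)}}
\numberwithin{equation}{section}

\title[Avoidance of sure loss by bisection]{Avoidance of sure loss for standardized functions and semicopulas: a short proof by bisection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Klement, Kokol Bukov\v sek, Moj\v skerc, Omladi\v c, Saminger-Platz and Stopar characterized the pairs $A\le B$ of $n$-variate functions that enclose a $k$-increasing function, provided that $A$ and $B$ are semicopulas, or are standardized and one of them satisfies a condition on its discontinuities. We prove their criterion by one bisection step and Zorn's lemma. The proof applies to all functions $A\le B$ from $[0,1]^n$ to $[0,1]$ and all $1\le k\le n$, so the condition on discontinuities can be dropped. When the criterion holds, we also obtain the largest and the smallest value that an enclosed $k$-increasing function can take at a given point.
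\end{abstract}

\maketitle

\section{Introduction and motivation}\label{se:intro}

A distribution function that is only partly known can be modeled by a lower bound $A$ and an upper bound $B$. In the language of imprecise probabilities \cite{Wal91,PVMM16}, such a model \emph{avoids sure loss} if some distribution function lies between the bounds, and it is \emph{coherent} if the bounds are the envelopes of all such functions. In two or more variables the bounds need not be distribution functions themselves, and one looks for criteria that involve only the values of $A$ and $B$.

For quasi-copulas, Omladi\v c and Stopar \cite{OS20,OS22} found such a criterion: there is a copula between the bounds exactly when a certain function $L$ is non-negative on all finite formal unions of boxes. Their technique is known as the ALGEN method. Klement, Kokol Bukov\v sek, Moj\v skerc, Omladi\v c, Saminger-Platz and Stopar \cite[Theorems 3.1 and 3.2]{KKMOSS} extended the criterion to $k$-increasing functions and to two larger classes of bounds. One is the class of semicopulas. The other consists of pairs of standardized functions of which at least one satisfies \emph{Condition}~\textbf S, meaning that a single countable set contains the discontinuities of all its one-variable sections.

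The proof in \cite{KKMOSS} has three stages. The lower bound is first raised point by point on a dense countable mesh. The limit is then shown to be $k$-increasing, by a case analysis that treats the positive vertices of a box simultaneously. Finally, it is extended from the mesh to the cube, which is where Condition~\textbf S or a Lipschitz property is needed.

We replace these stages by one observation. Suppose that $L$ is non-negative, and cut the interval $[A(\x),B(\x)]$ in two at a single point $\x$ of the cube. Then $L$ stays non-negative for at least one of the two parts. Consequently, a minimal pair of bounds with non-negative $L$ consists of two equal functions, and for such a pair non-negativity of $L$ just says that the function is $k$-increasing. No mesh, extension or regularity of the bounds is involved. The only outside result we use is Zorn's lemma.

The ingredients have earlier sources. Changing a bound at one point comes from the ALGEN method, see \cite[Propositions 4.1 and 5.1]{KKMOSS}. Combining two unions of boxes so that one multiplicity cancels is used in \cite[Proposition 2.11]{KKMOSS}, and it is the basic step of Fourier--Motzkin elimination \cite{Kuh56}. Passing to a minimal object is familiar from the proof of the Hahn--Banach theorem by minimal sublinear functionals \cite{Sim08}. Indeed, the criterion can also be derived from the Mazur--Orlicz theorem \cite{MO53}, in its version for abelian groups \cite{Ise64}, so we do not claim a new duality principle. Our contribution is the direct argument. It lets both bounds move, and thereby needs the cancellation at only one point and for only two unions of boxes.

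Section~\ref{se:notions} fixes the notation and Section~\ref{se:main} states the main theorems. Section~\ref{se:shrinking} shows how to shrink a pair of bounds, and Section~\ref{se:proofs} completes the proofs. In Section~\ref{se:coherence} we deduce results on coherence.

\section{Notions and basic properties}\label{se:notions}

We follow the notation of \cite{KKMOSS}. Let $\II=[0,1]$ and $[n]=\{1,\dots,n\}$, and fix $k\in[n]$. Inequalities between functions are meant pointwise.

\subsection{Boxes, multiplicities, and volumes}

\begin{definition}
A \emph{$k$-box} is a set $R=[\x,\y]=\prod_{i=1}^n[x_i,y_i]\subseteq\II^n$ with $x_i<y_i$ for exactly $k$ indices $i$ and $x_i=y_i$ for the others. Its \emph{vertices} are the points of $\prod_{i=1}^n\{x_i,y_i\}$. The \emph{multiplicity} of a vertex $\vv$ is
\[
m_R(\vv)=(-1)^{|\{i\in[n]\,\mid\, v_i<y_i\}|},
\]
and $m_R$ is zero at all other points of $\II^n$.
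\end{definition}

Let $\R_k(\II^n)$ be the set of finite formal unions $\dub=R_1\sqcup\dots\sqcup R_s$ of $k$-boxes, where overlaps and repetitions are allowed. For such a union and a function $C\colon\II^n\to\II$ put
\[
m_\dub=\sum_{j=1}^s m_{R_j},\qquad
V_C(\dub)=\sum_{\y\in\II^n}m_\dub(\y)C(\y)=\sum_{j=1}^sV_C(R_j).
\]
The function $m_\dub$ takes integer values and vanishes outside a finite set.

\begin{definition}
A function $C\colon\II^n\to\II$ is
\begin{itemize}
\item[(i)] \emph{$k$-increasing} if $V_C(R)\ge0$ for all $k$-boxes $R$;
\item[(ii)] \emph{grounded} if it vanishes at all points with a zero coordinate;
\item[(iii)] \emph{standardized} if it is grounded and $1$-increasing, and $C(1,\dots,1)=1$;
\item[(iv)] a \emph{semicopula} if it is standardized and $C(1,\dots,1,t,1,\dots,1)=t$ for all $t\in\II$ and all positions of $t$.
\end{itemize}
\end{definition}

The following standard fact is needed only to identify the class of the function that we find.

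\begin{lemma}\label{le:monotone}
Every grounded $k$-increasing function $C\colon\II^n\to\II$ is $1$-increasing.
\end{lemma}

\begin{proof}
Let $\x$ and $\y$ differ only in coordinate $i$, with $x_i<y_i$. If another coordinate of $\x$ is zero, then $C(\x)=C(\y)=0$. Otherwise, let $\z$ be obtained from $\x$ by setting $k-1$ of the other coordinates to zero. Then $[\z,\y]$ is a $k$-box, and all its vertices other than $\x$ and $\y$ have a zero coordinate. Hence $C(\y)-C(\x)=V_C([\z,\y])\ge0$.
\end{proof}

\subsection{The function $\Lk{A,B}$}

\begin{definition}
For $A,B\colon\II^n\to\II$ with $A\le B$ and for $\dub\in\R_k(\II^n)$ put
\begin{equation}\label{eq:L}
\Lk{A,B}(\dub)=\sum_{m_\dub(\y)>0}m_\dub(\y)B(\y)+\sum_{m_\dub(\y)<0}m_\dub(\y)A(\y).
\end{equation}
We call the pair $(A,B)$ \emph{admissible} if $\Lk{A,B}(\dub)\ge0$ for all $\dub\in\R_k(\II^n)$.
\end{definition}

Comparing the sums term by term gives
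\begin{equation}\label{eq:max}
\Lk{A,B}(\dub)=\max\{V_C(\dub)\mid C\colon\II^n\to\II,\ A\le C\le B\}.
\end{equation}
The maximum is attained by the function that equals $B$ where $m_\dub>0$ and equals $A$ elsewhere. Note that no monotonicity is required of $C$ in \eqref{eq:max}.

\section{Main theorems}\label{se:main}

Our first theorem contains \cite[Theorem 3.1]{KKMOSS}. In that result the bounds are also assumed to be standardized, and one of them to satisfy Condition~\textbf S.

\begin{theorem}\label{th:main}
Let $k\in[n]$, and let $A,B\colon\II^n\to\II$ be any functions with $A\le B$. The following are equivalent:
\begin{itemize}
\item[\textup{(i)}] Some $k$-increasing function $C\colon\II^n\to\II$ satisfies $A\le C\le B$.
\item[\textup{(ii)}] $\Lk{A,B}(\dub)\ge0$ for all $\dub\in\R_k(\II^n)$.
\end{itemize}
\end{theorem}

The semicopula case of the second theorem is \cite[Theorem 3.2]{KKMOSS}.

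\begin{theorem}\label{th:classes}
Let $k\in[n]$, and let $A,B\colon\II^n\to\II$ be standardized functions \textup(respectively, semicopulas\textup) with $A\le B$. The following are equivalent:
\begin{itemize}
\item[\textup{(i)}] Some $k$-increasing standardized function \textup(respectively, semicopula\textup) $C$ satisfies $A\le C\le B$.
\item[\textup{(ii)}] $\Lk{A,B}(\dub)\ge0$ for all $\dub\in\R_k(\II^n)$.
\end{itemize}
\end{theorem}

\section{Shrinking an admissible pair}\label{se:shrinking}

We order pairs of bounds by writing $(A',B')\preceq(A,B)$ if $A\le A'\le B'\le B$. The first lemma is the key step.

\begin{lemma}[Bisection]\label{le:bisection}
Let $(A,B)$ be admissible, let $\x\in\II^n$, and let $t\in[A(\x),B(\x)]$. Let $A'$ and $B'$ be obtained from $A$ and $B$, respectively, by changing the value at $\x$ to $t$. Then at least one of the pairs $(A',B)$ and $(A,B')$ is admissible.
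\end{lemma}

\begin{proof}
Suppose that $\Lk{A',B}(\dub_1)<0$ and $\Lk{A,B'}(\dub_2)<0$ for some $\dub_1,\dub_2\in\R_k(\II^n)$. In \eqref{eq:L} the lower bound occurs only at points of negative multiplicity, and the upper bound only at points of positive multiplicity. Since $(A,B)$ is admissible, it follows that
\[
p=-m_{\dub_1}(\x)>0\qquad\text{and}\qquad q=m_{\dub_2}(\x)>0.
\]
Let $\dub$ consist of $q$ copies of $\dub_1$ and $p$ copies of $\dub_2$, so that $m_\dub(\x)=0$. By admissibility and \eqref{eq:max}, there is a function $C$ with $A\le C\le B$ and $V_C(\dub)\ge0$. As $V_C(\dub)$ does not depend on $C(\x)$, we may take $C(\x)=t$. Then $A'\le C\le B$ and $A\le C\le B'$, so \eqref{eq:max} gives the contradiction
\[
0\le V_C(\dub)=qV_C(\dub_1)+pV_C(\dub_2)\le q\Lk{A',B}(\dub_1)+p\Lk{A,B'}(\dub_2)<0.\qedhere
\]
\end{proof}

\begin{lemma}\label{le:chain}
Every non-empty chain of admissible pairs has an admissible lower bound with respect to $\preceq$.
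\end{lemma}

\begin{proof}
Denote the members of the chain by $(A_\alpha,B_\alpha)$, and put $A_*=\sup_\alpha A_\alpha$ and $B_*=\inf_\alpha B_\alpha$. Any two members are comparable, so $A_*\le B_*$, and $(A_*,B_*)$ is a lower bound. Fix $\dub\in\R_k(\II^n)$ and $\varepsilon>0$. Each of the finitely many values of $A_*$ and $B_*$ that occur in $\Lk{A_*,B_*}(\dub)$ is approximated to within $\varepsilon$ by some member of the chain. The smallest of these members, say $(A_\alpha,B_\alpha)$, approximates them all. Thus
\[
\Lk{A_*,B_*}(\dub)\ge\Lk{A_\alpha,B_\alpha}(\dub)-\varepsilon\sum_\y|m_\dub(\y)|\ge-\varepsilon\sum_\y|m_\dub(\y)|,
\]
and letting $\varepsilon\to0$ shows that $(A_*,B_*)$ is admissible.
\end{proof}

\section{Proofs of the main theorems}\label{se:proofs}

\begin{proof}[Proof of Theorem~\textup{\ref{th:main}}]
If $C$ is as in (i), then $\Lk{A,B}(\dub)\ge V_C(\dub)\ge0$ for all $\dub$, by \eqref{eq:max}.

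Conversely, assume (ii). By Lemma~\ref{le:chain} and Zorn's lemma, there is a minimal admissible pair $(A_0,B_0)\preceq(A,B)$. If $A_0(\x)<B_0(\x)$ for some $\x$, then Lemma~\ref{le:bisection} with $t=\frac12(A_0(\x)+B_0(\x))$ yields a strictly smaller admissible pair, which is impossible. Hence $A_0=B_0$. This function, call it $C$, lies between $A$ and $B$ and satisfies $V_C(R)=\Lk{C,C}(R)\ge0$ for every $k$-box $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\textup{\ref{th:classes}}]
By Theorem~\ref{th:main}, it suffices to check that every $k$-increasing $C$ with $A\le C\le B$ belongs to the same class as $A$ and $B$. Such a $C$ agrees with $A$ and $B$ wherever these two coincide. Thus $C$ is grounded and $C(1,\dots,1)=1$, and $C(1,\dots,1,t,1,\dots,1)=t$ if the bounds are semicopulas. By Lemma~\ref{le:monotone}, $C$ is $1$-increasing.
\end{proof}

\section{Coherence results}\label{se:coherence}

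Since Theorem~\ref{th:main} allows arbitrary bounds, it can be applied after one value of a bound has been changed. This gives results on coherence with no further construction. As in \cite{KKMOSS}, consider
\[
\PO(\x)=\inf_{\substack{\dub\in\R_k(\II^n)\\ m_\dub(\x)<0}}\frac{\Lk{A,B}(\dub)}{|m_\dub(\x)|},
\qquad
\PM(\x)=\inf_{\substack{\dub\in\R_k(\II^n)\\ m_\dub(\x)>0}}\frac{\Lk{A,B}(\dub)}{|m_\dub(\x)|},
\]
where we use the convention $\inf\emptyset=+\infty$.

\begin{theorem}\label{th:coherence}
Let $k\in[n]$, let $A,B\colon\II^n\to\II$ form an admissible pair, and let $\mathcal C$ be the set of $k$-increasing functions $C$ with $A\le C\le B$. Then, for every $\x\in\II^n$,
\begin{align*}
\max_{C\in\mathcal C}C(\x)&=\min\{B(\x),\,A(\x)+\PO(\x)\},\\
\min_{C\in\mathcal C}C(\x)&=\max\{A(\x),\,B(\x)-\PM(\x)\}.
\end{align*}
In particular, $B=\sup\mathcal C$ if and only if $\PO\ge B-A$, and $A=\inf\mathcal C$ if and only if $\PM\ge B-A$.
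\end{theorem}

\begin{proof}
Let $t\in[A(\x),B(\x)]$, and let $A'$ and $B'$ be as in Lemma~\ref{le:bisection}. By Theorem~\ref{th:main}, some $C\in\mathcal C$ satisfies $C(\x)\ge t$ if and only if $(A',B)$ is admissible. By \eqref{eq:L},
\[
\Lk{A',B}(\dub)=\Lk{A,B}(\dub)-(t-A(\x))\max\{-m_\dub(\x),0\},
\]
so this happens if and only if $t\le A(\x)+\PO(\x)$. As $\PO(\x)\ge0$, the first formula follows. In the same way, some $C\in\mathcal C$ satisfies $C(\x)\le t$ if and only if
\[
\Lk{A,B'}(\dub)=\Lk{A,B}(\dub)-(B(\x)-t)\max\{m_\dub(\x),0\}
\]
is non-negative for all $\dub$, that is, if and only if $t\ge B(\x)-\PM(\x)$. This gives the second formula.
\end{proof}

For standardized bounds all members of $\mathcal C$ are standardized, so the last assertion gives \cite[Theorems 8.1 and 8.3]{KKMOSS} without Condition~\textbf S. The convention $\inf\emptyset=0$ used there makes no difference. If $0<x_i<1$ for some $i$, then $\x$ is a vertex of two $k$-boxes that differ only in having $[0,x_i]$ and $[x_i,1]$ as their $i$-th sides, and its two multiplicities have opposite signs. An empty infimum can therefore occur only at a vertex of $\II^n$, where standardized bounds coincide and the inequalities hold under either convention.

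\section*{Concluding remarks}

The proof of Theorem~\ref{th:main} uses nothing about boxes except that the functions $m_\dub$ have finite support, take integer values, and form a set closed under addition. This explains why neither the value of $k$ nor the regularity of the bounds plays a role.

Unlike the countable construction in \cite{KKMOSS}, our proof on the full cube relies on Zorn's lemma. For functions on a finite or countable mesh, with boxes whose vertices lie in the mesh, an ordinary recursion suffices. List the points of the mesh so that each occurs infinitely often, and at each step halve the interval at the current point by Lemma~\ref{le:bisection}. The two bounds converge to a common limit, which is $k$-increasing on the mesh by the proof of Lemma~\ref{le:chain}.

\end{document}
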